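# A Square-Root Barrier for Privacy-Preserving Sparse PCA on the Union of Heterogeneous Data Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies sparse PCA on the union of data sets that are held by different providers and drawn from different populations, when the whole communication must be $(\epsilon,\delta)$-differentially private. The data are sub-Gaussian in dimension $d$, and the pooled covariance has an $s$-sparse leading eigenvector and a small constant eigengap. If the providers share one distribution, the sample size need only be polylogarithmic in $d$. We prove that with as few as two heterogeneous providers and polynomially small $\delta$, every interactive protocol needs $\Omega(\sqrt{sd}/\epsilon)$ samples.

For a fixed number of providers and up to logarithmic factors, we show that $s\sqrt d/\epsilon$ samples are necessary and sufficient in one round. We also give a polynomial-time interactive protocol that attains $\sqrt{sd}/\epsilon$ when the local covariances have $s$-sparse rows and $s\le d^{1/3}$. In that case, for fixed $\epsilon$, the error falls at the threshold from a constant to the non-private minimax rate. For arbitrary local covariances and any number of providers, each holding at least about $s$ samples, we determine the minimax error above the one-round threshold up to logarithmic factors. The interactive threshold for that larger class is located only within a factor $\sqrt s$.

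## 1 Introduction

Principal component analysis (PCA) summarizes $n$ samples in $\mathbb R^d$ by the leading eigenspace of their covariance. When that eigenspace involves only $s$ coordinates, it can be estimated with squared error of order $s\log d/n$ [21], even if $d$ is far larger than $n$.

Ge, Wang, Wang and Liu [12] asked whether this accuracy survives when the samples belong to several providers who do not trust the coordinating server. Their stated goal is the principal subspace of the *union* of the data sets, with hospitals and genetic studies as examples. They analyze a noisy truncated power method for identically distributed samples and a good starting point.

In these examples, however, a main reason to form the union is that the providers serve different populations. If all providers sample one distribution, any one of them can estimate the target alone, and $N$ of them gain at most a factor $N$ in sample size. If the distributions differ, the leading direction of the union need not stand out in any single data set.

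This paper asks what that kind of collaboration costs. We find that it remains possible with $n\ll d$, but the dependence on the dimension rises from polylogarithmic to $\sqrt d$.

**Related works.** A first line of work assumes a trusted curator. Hardt and Price [14] analyze the noisy power method. Kumar, Pandey, Sarkar and Tian [16] show that $\mathrm{poly}(s,\log d)$ samples suffice when both the eigenvector and the rows of the covariance are $s$-sparse. They also point out that the bounded-norm scaling of [12] hides the dimension, and we adopt their sub-Gaussian scaling. Their $\sqrt d$ lower bound concerns the whole covariance matrix. Ours concerns one sparse eigenvector, in a model that is easy for a curator.

A second line treats an untrusted server and providers with a common target. Li, Cai, Xia and Zhang [17] find the rates for dense spiked PCA, where one consistent provider makes the federation consistent. For sparse means under pure privacy, Zhang, Nakada and Zhang [23] give a lower bound that is the minimum of a dimension-dependent term and the single-provider rate. A bound of this form cannot exclude polylogarithmic sample sizes. For convex losses, Gao, Lowy, Zhou and Wright [11] attain the optimal error under heterogeneity as well. Sparse PCA behaves very differently.

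A third line uses communication complexity to prove privacy lower bounds, beginning with [19]. Duchi and Rogers [7] treat locally private sparse means using the method of [4]. Asi et al. [2] deduce a $\sqrt d$ bound for selection by algorithms that see only noisy sums. Our providers may run any computation on as much as half of the data, so those results do not apply. Acharya et al. [1] separate one-round from interactive protocols for structured means with one sample per user.

**Our Contributions.** Let each of $N\ge2$ providers hold $m$ samples, and put $n=Nm$ and $\Lambda=Nm^2\epsilon^2$. We fix the rank and the eigengap and omit logarithmic factors. The lower bounds are for rank one, $s\ge2$, a small constant gap and $\delta\le(\epsilon/d)^4$.

(i) Every protocol, with any number of rounds and any reuse of samples, has constant error unless $\Lambda$ is at least of order $sd$. One-round protocols need order $s^2d$. Both bounds hold even if all local covariances have $s$-sparse rows.

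(ii) For arbitrary local covariances and $m\ge s$, one round succeeds at $\Lambda\approx s^2d$, in time exponential in $s$. For $s$-sparse rows and $m\ge s^2+s^{3/2}/\epsilon$, a polynomial-time interactive protocol succeeds at $\Lambda\approx sd$.

(iii) For arbitrary local covariances, $m\ge s$ and $\Lambda\ge s^2d$, the minimax squared error is
$$\rho=\frac sn+\min\Big\{\frac{sd}{\Lambda},\ \frac sm+\frac{s}{\sqrt\Lambda}\Big\}.\tag{1.1}$$

## 2 Collaborative PCA with Heterogeneous Providers

A *protocol* runs for finitely many steps. At each step, a provider chosen from the past transcript posts a message that depends on its own data, its private coins and that transcript. The transcript $Z$ includes any public coins, and the estimator is a function of $Z$. In a *one-round* protocol, each provider sends one message without seeing the others. There are no hidden channels between providers.

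**Definition 2.1 (Privacy).** A protocol is $(\epsilon,\delta)$-private if $\Pr(Z\in E)\le e^\epsilon\Pr(Z'\in E)+\delta$ for every event $E$, whenever $Z$ and $Z'$ come from inputs that differ in one sample of one provider. Throughout, $0<\epsilon\le1$ and $0<\delta<1/2$.

**Assumption 2.2.** All samples are independent. Those of provider $i$ have a common centered law with covariance $\Sigma_i$, and $\Sigma=N^{-1}\sum_i\Sigma_i$. The class $\mathcal M$ consists of the models satisfying the following.

1. Each sample obeys $\mathbb Ee^{\langle u,x\rangle}\le e^{\|u\|^2/2}$ for all $u$. In particular $\Sigma_i\preceq I$.
2. The eigenvalues of $\Sigma$ obey $\lambda_k-\lambda_{k+1}\ge\gamma$.
3. An orthonormal basis $Q^*\in\mathbb R^{d\times k}$ of the leading eigenspace has at most $s$ nonzero rows.

The subclass $\mathcal M_{\rm row}$ also requires every $\Sigma_i$ to have at most $s$ nonzero entries in each row.

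**Definition 2.3 (Minimax Error).** Put $\Pi^*=Q^*Q^{*\top}$ and $\mathcal D(Q,Q^*)=\|(I-\Pi^*)Q\|_F=\|QQ^\top-\Pi^*\|_F/\sqrt2$. For a class $\mathcal C$, let $\mathcal E(\mathcal C)$ be the infimum of the $t$ such that some private protocol has $\mathcal D^2\le t$ with probability at least $0.99$ under every model in $\mathcal C$. Define $\mathcal E_1(\mathcal C)$ likewise for one-round protocols.

Let $\ell=\log(nd/(\epsilon\delta))$. We write $a\lesssim b$ for $a\le C\ell^Cb$, and $a\gg b$ for $a\ge C\ell^Cb$ with $C$ sufficiently large. In upper bounds, constants may depend on $k$, $\gamma$ and a fixed initial accuracy $\eta_0\in(0,\gamma/4]$. In lower bounds they are absolute. For matrices, $\|\cdot\|$ is the operator norm and $\circ$ is the entrywise product.

## 3 Distributed Privacy-Preserving Algorithms

Our protocols initialize on $m_0=\lfloor m/2\rfloor$ samples per provider and refine on the rest. For a large constant $C$, set
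$$B=C\ell,\quad T=\lceil C\log(nd)\rceil,\quad \delta_0=\min\{\delta,(10^4nkT)^{-1}\},\quad \epsilon'=\frac{\epsilon}{4kT},\quad\delta'=\frac{\delta_0}{2kT}.$$
To *release* a statistic of Euclidean sensitivity $\Delta$, a provider adds independent Gaussian noise of standard deviation $2\Delta\sqrt{\log(2/\delta')}/\epsilon'$ to each entry. This is $(\epsilon',\delta')$-private [9]. In the average of the $N$ releases,
$$\text{each noise entry has standard deviation }\lesssim m\Delta/\sqrt\Lambda.\tag{3.1}$$
For an initialization sample $x_r$, clip the entries to $[-\sqrt B,\sqrt B]$ and let $y_r$ be the outer product of the result with itself. Write $\widehat S=m_0^{-1}\sum_ry_r$.

The first routine converts many approximate linear measurements into a single vector of low sensitivity. It is a regularized relative of the Frieze–Kannan decomposition [10], which was used for private query release in [13].

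**Algorithm 1** Stable denoising

*Input:* a finite set $V=-V$ of unit vectors in a Euclidean space, scores $(f_v)_{v\in V}$, a radius $R$ and an accuracy $\alpha$.

1. For a probability vector $\pi$ on $V$, let $M(\pi)=(R^2/\alpha)\sum_v\pi_vv$.
2. Return $M(\pi)$ at the maximizer of
$$\sum_v\pi_vf_v-\frac{\alpha}{2R^2}\|M(\pi)\|_2^2-\frac{\alpha}{\log|V|}\sum_v\pi_v\log\pi_v .$$

Its sensitivity is given by Lemma A.1.

**Algorithm 2** One-round initialization

Each provider releases the output of Algorithm 1 on $d\times d$ matrices, with $R=\sqrt d$. The server averages the releases into $Y$. Below, $c$ is a small constant.

- *Version A.* For every support of size $s$, take a $1/4$-net of the unit sphere with at most $9^s$ points. Let $V$ consist of $\pm vv^\top$ over all net points $v$. Use the scores $\pm m_0^{-1}\sum_r\min\{\langle v,x_r\rangle^2,B\}$ and $\alpha=c$. The server maximizes $\operatorname{tr}(Q^\top YQ)$ over orthonormal $Q$ with at most $s$ nonzero rows.
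- *Version B.* Let $V=\{\pm e_je_l^\top\}$, with scores $\pm\widehat S_{jl}$ and $\alpha=c/s$. The server maximizes $\langle Y,X\rangle$ subject to $0\preceq X\preceq I$, $\operatorname{tr}X=k$ and $\sum_{jl}|X_{jl}|\le s\sqrt k$, a form of the relaxation in [22]. It returns the top $k$ eigenvectors of $X$.

The next routine runs the noisy power method [14] on thresholded covariances. Plain thresholding has worst-case sensitivity of order $s/m$. Clipping the first-order influence of each sample reduces this to order $\sqrt s/m$, and a propose-test-release step [8] checks that the reduction is valid.

Put $\tau=c/s$. Let $\phi$ be the odd function with $\phi'(t)=\min\{1,(|t|/\tau-1)_+\}$, applied entrywise to matrices. Set
$$\Gamma=4B\sqrt s,\qquad \nu=2B/m_0,\qquad\omega=2sB\nu/\tau,\qquad K=\lceil2\log(1/\delta')/\epsilon'\rceil .$$
Let $\mathrm{ex}(g)$ be $g$ minus its projection onto the ball of radius $\Gamma$.

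**Algorithm 3** Interactive initialization

The server draws a uniformly random orthonormal $Q\in\mathbb R^{d\times k}$ and repeats the following $T$ times.

1. For each column $q$ of $Q$, each provider computes
$$g_r=(\phi'(\widehat S)\circ y_r)\,q,\qquad F=\phi(\widehat S)q-\frac1{m_0}\sum_r\mathrm{ex}(g_r).$$
2. For an integer $t\ge0$, call its data *$t$-regular* if each row of $\widehat S$ has at most $s$ entries of magnitude above $\tau/2+t\nu$, and at most $t$ indices have $\|g_r\|>\Gamma/2+t\omega$. Let $t^*$ be the least such $t$, capped at $K$.
3. If $t^*+\mathrm{Laplace}(1/\epsilon')\ge K/2$, the provider sends $0$. Otherwise it releases $F$ with $\Delta=4\Gamma/m_0$.
4. The server averages the answers and orthonormalizes the $k$ columns to obtain the new $Q$.

The last routine is a thresholded power iteration in the manner of [12, 18], with local denoising added.

**Algorithm 4** Refinement

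*Input:* $Q^{(0)}$. For $t=0,\dots,T-1$:

1. Each provider takes $m_1=\lfloor m/(2T)\rfloor$ fresh samples. For each column $q$ of $Q^{(t)}$, it clips the entries of the vectors $x\langle x,q\rangle$ to $[-B,B]$ and forms their average $z$.
2. If $d/\Lambda\le1/m+\Lambda^{-1/2}$, it releases $z$ with $\Delta=2B\sqrt d/m_1$. Otherwise it releases the output of Algorithm 1 with $V=\{\pm e_j\}$, scores $\pm z_j$, $R=1$ and $\alpha=B/\sqrt{m_1}+\Lambda^{-1/4}$.
3. The server averages, soft-thresholds each entry at $\zeta=C'\ell^{C'}\sqrt{\rho/s}$ for a large constant $C'$, and orthonormalizes to obtain $Q^{(t+1)}$.

Version A takes time $d^{O(s)}\mathrm{poly}(n)$. Everything else runs in polynomial time, since the convex programs can be solved to exponentially small error.

## 4 Analysis of the Accuracy-Privacy Tradeoff

We state privacy first, then accuracy, then the lower bounds.

**Theorem 4.1 (Privacy).** Either version of Algorithm 2, followed by Algorithm 4, is $(\epsilon,\delta)$-private on all inputs. If $m\epsilon\gg s^{3/2}$, so is Algorithm 3 followed by Algorithm 4.

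*Proof.* The proof is in Appendix A. □

**Theorem 4.2 (Accuracy).** In each case below, the initializer returns $Q^{(0)}$ with $\mathcal D(Q^{(0)},Q^*)\le\eta_0$ with probability at least $0.995$.

| Initializer | Class | Conditions |
|---|---|---|
| Algorithm 2A | $\mathcal M$ | $m\gg s$ and $\Lambda\gg s^2d$ |
| Algorithm 2B | $\mathcal M$ | $m\gg s^2$ and $\Lambda\gg s^4d$ |
| Algorithm 3 | $\mathcal M_{\rm row}$ | $m\gg s^2+s^{3/2}/\epsilon$ and $\Lambda\gg sd$ |

For any model in $\mathcal M$, suppose that $m\gg s$, $\Lambda\gg s^2$, and $Q^{(0)}$ is independent of the refinement samples with $\mathcal D(Q^{(0)},Q^*)\le\gamma/4$. Then with probability at least $0.995$, Algorithm 4 satisfies
$$\mathcal D(Q^{(t)},Q^*)\le(1-\gamma/2)^t+C\ell^C\sqrt\rho\qquad\text{for all }t\le T.$$
In particular $\mathcal D^2(Q^{(T)},Q^*)\lesssim\rho$.

*Proof.* The proof is in Appendix B. □

**Theorem 4.3 (Lower Bounds).** There are absolute constants $c,\gamma_0>0$ such that the following hold for $k=1$, $\gamma\le\gamma_0$, $N\ge2$, $d\ge16$, $2\le s\le d$ and $\delta\le(\epsilon/d)^4$.

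(i) If $\Lambda\le c\,sd$, then $\mathcal E(\mathcal M_{\rm row})\ge10^{-4}$.

(ii) If $\Lambda\le c\,s^2d$, then $\mathcal E_1(\mathcal M_{\rm row})\ge10^{-4}$.

(iii) $\mathcal E(\mathcal M)\ge c\min\{1,\rho\}/\log^2(2N)$ and $\mathcal E(\mathcal M_{\rm row})\ge c\min\{1,s/n\}$.

*Proof.* The proof is in Appendix C. □

Under the hypotheses of Theorem 4.3, the two theorems have the following consequences.

- **Minimax rate.** If $m\gg s$ and $\Lambda\gg s^2d$, then $\mathcal E(\mathcal M)$ equals (1.1) up to logarithmic factors. For fixed $N$ and $n\epsilon\le d$, this rate is $s/(n\epsilon)$, so the privacy cost is of first order in $1/(n\epsilon)$.
- **All or nothing.** Fix $N$ and $\epsilon$, and let $s\le d^{1/3}$. On $\mathcal M_{\rm row}$, the error is constant for $n\le c\sqrt{sd}$. For $n\gg\sqrt{sd}$, all conditions for Algorithm 3 hold, and the non-private rate $s/n$ is attained in polynomial time up to logarithmic factors.
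- **Interaction helps.** In the same setting, one round needs order $s\sqrt d$ samples. Logarithmically many rounds therefore save a factor of about $\sqrt s$.
- **Initialization carries the dimension cost.** The conditions for Algorithm 4 involve $d$ only through logarithms. An analysis that assumes a good starting point cannot detect the barrier.

## 5 Comparisons With Other Settings

Table 1 lists the total sample size for small constant error. Its first row follows from the exponential mechanism (Remark B.1). We report no simulations.

**Table 1:** Sample sizes for fixed $N$, under the hypotheses of Theorem 4.3 and up to logarithmic factors.

| Setting | Necessary | Sufficient |
|---|---|---|
| Trusted curator, or identical providers | | $s/\epsilon$ |
| One round, $\mathcal M$ or $\mathcal M_{\rm row}$ | $s\sqrt d/\epsilon$ | $s\sqrt d/\epsilon$ |
| Interactive, $\mathcal M_{\rm row}$, $s\le d^{1/3}$ | $\sqrt{sd}/\epsilon$ | $\sqrt{sd}/\epsilon$ |
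| Interactive, $\mathcal M$ | $\sqrt{sd}/\epsilon$ | $s\sqrt d/\epsilon$ |

## 6 Conclusion

For a fixed number of heterogeneous providers and fixed sparsity, private sparse PCA of the union takes about $\sqrt d/\epsilon$ samples. The dependence on $s$ is settled for one round, and for interaction with sparse rows and $s\le d^{1/3}$. We have not closed the factor $\sqrt s$ in the last row of Table 1. The lower bounds concern information-theoretic privacy of the full transcript and do not cover cryptographic protocols.

## A Proof of Theorem 4.1

**Lemma A.1.** Let $M,M'$ be the outputs of Algorithm 1 for scores $f,f'$.

(a) $\|M-M'\|_2\le\dfrac{R\sqrt{\log|V|}}{2\alpha}\|f-f'\|_\infty$.

(b) If $\|A\|_2\le R$ and $|f_v-\langle v,A\rangle|\le\alpha$ for all $v\in V$, then $|\langle v,A-M\rangle|\le4\alpha$ for all $v\in V$.

*Proof.* Put $\eta=\alpha/\log|V|$ and $h_v=f_v-\langle v,M\rangle$. The maximizer has full support, so $h_v-\eta\log\pi_v$ is constant in $v$.

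Subtract this identity for $f$ and $f'$ and pair the result with $\pi-\pi'$. This gives
$$\langle f-f',\pi-\pi'\rangle=\frac\alpha{R^2}\|M-M'\|_2^2+\eta\sum_v(\pi_v-\pi_v')\log\frac{\pi_v}{\pi_v'}.$$
By Pinsker's inequality, the last sum is at least $t^2$, where $t=\|\pi-\pi'\|_1$. Hence $(\alpha/R^2)\|M-M'\|_2^2\le t\|f-f'\|_\infty-\eta t^2\le\|f-f'\|_\infty^2/(4\eta)$, which is (a).

Since $\pi_v\propto e^{h_v/\eta}$, the Gibbs variational principle gives $\max_vh_v\le\sum_v\pi_vh_v+\alpha$. Moreover,
$$\sum_v\pi_vh_v\le\alpha+\frac\alpha{R^2}\langle M,A-M\rangle\le\frac{5\alpha}4.$$
So $\langle v,A-M\rangle\le h_v+\alpha\le4\alpha$, and $V=-V$ gives (b). □

The condition $m\epsilon\gg s^{3/2}$ implies $K\nu\le\tau/2$ and $K\omega\le\Gamma/2$. Also $K\ge2$.

**Lemma A.2.** Under these inequalities, for any unit vector $q$, the statistic $t^*$ has sensitivity one. If one of two neighboring data sets has $t^*<K$, then $\|F-F'\|\le4\Gamma/m_0$.

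*Proof.* Suppose the first data set is $t$-regular with $t<K$, and change sample 1. Each entry of $\widehat S$ moves by at most $\nu$. So both $\widehat S$ and $\widehat S'$ have at most $s$ entries per row of magnitude above $\tau$, and $\phi,\phi'$ vanish at all other entries.

The norm of a symmetric matrix is at most its largest absolute row sum, and $\phi'$ is $1/\tau$-Lipschitz. Therefore
$$\|(\phi'(\widehat S')-\phi'(\widehat S))\circ y\|\le\omega\tag{A.1}$$
for every symmetric $y$ with entries bounded by $B$. Thus $\|g_r'-g_r\|\le\omega$ for $r>1$, and the second data set is $(t+1)$-regular. This proves the first claim.

Taylor's theorem gives
$$\phi(\widehat S')-\phi(\widehat S)=\phi'(\widehat S)\circ(y_1'-y_1)/m_0+E,\qquad\|E\|\le2s\cdot\frac{\nu^2}{2\tau}=\frac{\omega}{m_0}.$$
Using (A.1) with $y=y_1'$, we see that $m_0(F'-F)$ is within $2\omega$ of
$$[g_1'-\mathrm{ex}(g_1')]-[g_1-\mathrm{ex}(g_1)]-\sum_{r>1}[\mathrm{ex}(g_r')-\mathrm{ex}(g_r)].$$
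Each of the first two brackets has norm at most $\Gamma$. Both data sets are $K$-regular, so the sum has at most $2K$ nonzero terms. Each has norm at most $\omega$, because $\mathrm{ex}$ is 1-Lipschitz. The total is at most $2\Gamma+2K\omega+2\omega\le4\Gamma$. □

Consider one answer in Algorithm 3 on neighboring inputs. If either input has $t^*<K$, the Laplace and Gaussian mechanisms together give $(2\epsilon',\delta')$-closeness. Otherwise both inputs produce $0$ with probability at least $1-\delta'$, which gives the same conclusion.

Every other release is $(\epsilon',\delta')$-private, by clipping and Lemma A.1(a). A provider answers at most $2kT$ queries, and the messages of the other parties are post-processing with respect to its data. By adaptive composition, the transcript is $(\epsilon,\delta_0)$-private. □

## B Proof of Theorem 4.2

Here "with high probability" means with probability at least $1-10^{-3}$.

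Let $0\preceq X\preceq I$ have trace $k$, and let $c_j\in[0,1]$ be its diagonal entries in an eigenbasis of $\Sigma$. Then, as in [21],
$$\langle\Sigma,\Pi^*-X\rangle=\sum_{j\le k}\lambda_j(1-c_j)-\sum_{j>k}\lambda_jc_j\ge\gamma\,(k-\langle X,\Pi^*\rangle).\tag{B.1}$$
For $X=QQ^\top$, the right side is $\gamma\mathcal D^2(Q,Q^*)$.

### B.1 Algorithm 2

In Version A, $\log|V|\lesssim s$. Truncation biases each score by at most $4e^{-B/2}$. Since $m\gg s$, Hoeffding's inequality and a union bound show that with high probability all scores of all providers are within $\alpha$ of $\pm v^\top\Sigma_iv$. As $\|\Sigma_i\|_F\le\sqrt d$, Lemma A.1 gives error at most $4\alpha$ on $V$ and sensitivity $\lesssim\sqrt{sd}/m$.

By (3.1), with high probability the averaged noise contributes $\lesssim\sqrt s\cdot\sqrt{sd/\Lambda}$ uniformly over $V$. This is at most $\alpha$ when $\Lambda\gg s^2d$. The standard net bound now gives $|v^\top(Y-\Sigma)v|\le10\alpha$ for every $s$-sparse unit $v$. By (B.1) and the optimality of $Q$,
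$$\gamma\mathcal D^2\le\langle\Sigma-Y,\Pi^*-QQ^\top\rangle\le20k\alpha.$$

In Version B, with high probability no sample is clipped and $\|\widehat S-\Sigma_i\|_{\max}\le\alpha$ for every provider. This follows from Bernstein's inequality and $m\gg s^2$. The sensitivity is $\lesssim s\sqrt d/m$, so $\Lambda\gg s^4d$ gives $\|Y-\Sigma\|_{\max}\le5\alpha$ with high probability. The matrix $\Pi^*$ is feasible, and (B.1) yields
$$\|X-\Pi^*\|_F^2\le2(k-\langle X,\Pi^*\rangle)\le20s\sqrt k\,\alpha/\gamma.$$
The returned projector is the rank-$k$ projector nearest to $X$, so it is within $2\|X-\Pi^*\|_F$ of $\Pi^*$.

In both versions, a small enough $c$ gives $\mathcal D\le\eta_0$.

**Remark B.1.** For $k=1$, a curator can compute the scores of Version A on the pooled data, over $\alpha$-nets. They have sensitivity $B/n$. The exponential mechanism [20] then finds a vector whose score is within $\lesssim s/(n\epsilon)$ of the best. By (B.1), $n\gg s/\epsilon$ gives small constant error. If the providers are identically distributed, one of them can do this alone when $m\gg s/\epsilon$.

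### B.2 Algorithm 3

With high probability no sample is clipped and $\|\widehat S-\Sigma_i\|_{\max}\le\tau/4$ for every provider. We first show that $t^*=0$ at every query, even though the queries depend on the data.

Fix a provider, a sample $x_r$ and one of the $kT$ queries $q$. Let $W$ be $\phi'(\widehat S)$ computed with $x_r$ replaced by $0$. Consider the event that $W$ has $s$-sparse rows and $\|(W\circ x_rx_r^\top)q\|>B\sqrt s$.

Suppose first that the protocol is run with $x_r$ replaced by $0$. Then $(W,q)$ is independent of $x_r$. Coordinate $j$ of the vector in question is $x_{rj}\langle x_r,W_j\circ q\rangle$, where $W_j$ is row $j$ of $W$. If $W$ has $s$-sparse rows, then $\sum_j\|W_j\circ q\|^2\le s$ by symmetry. Sub-Gaussian tails therefore bound the probability of the event by $4de^{-B/2}$.

For fixed data, the event is a set of transcripts. By Appendix A, its probability in the real run is at most $4e^\epsilon de^{-B/2}+\delta_0$. A union bound over $nkT$ choices excludes all these events with high probability.

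On our initial event, $W$ does have $s$-sparse rows, so (A.1) gives $\|g_r\|\le B\sqrt s+\omega\le\Gamma/2$. Hence $t^*=0$. Each test then fails with probability at most $\delta'$, so with high probability none fails.

The server therefore orthonormalizes $MQ+G$ in each round. Here $M$ is the average of the providers' matrices $\phi(\widehat S)$. The Gaussian matrix $G$ is independent of the data, and its entries have standard deviation $\lesssim\sqrt{s/\Lambda}$. Each $\phi(\widehat S)$ vanishes off the support of $\Sigma_i$, and $|\phi(t)-t|\le2\tau$. Thus $\|M-\Sigma\|\le3s\tau=:\eta$, and we may take $\eta\le\gamma^2/8$.

Let $U$ span the leading $k$-dimensional eigenspace of $M$, and let $a$ be the tangent of the largest angle between $Q$ and $U$. Representing the initial $Q$ by a Gaussian matrix shows that $a\le a_0:=C\sqrt d$ initially, with high probability. Since $\Lambda\gg sd$, with high probability every round has $\|G\|\le\eta$ and $\|U^\top G\|\le\eta/(1+a_0)$.

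The cosine of the largest angle is at least $1/(1+a)$. So while $a\le a_0$, the next value satisfies
$$a'\le\frac{\|(I-UU^\top)(MQ+G)\|}{\sigma_{\min}(U^\top(MQ+G))}\le\frac{(\lambda_{k+1}+2\eta)a+\eta}{\lambda_k-2\eta}\le(1-\gamma/2)a+\frac{2\eta}\gamma.$$
Hence $a$ stays below $a_0$ and ends below $5\eta/\gamma^2$. By (B.1), $\mathcal D^2(U,Q^*)\le2k\eta/\gamma$. The triangle inequality gives $\mathcal D(Q,Q^*)\le\eta_0$ for small $c$.

### B.3 Algorithm 4

Each query is independent of the batch that answers it. By sub-Gaussian tails and Bernstein's inequality, the following hold with high probability for all queries:

- no entry is clipped;
- each provider has $\|z-\Sigma_iq\|_\infty\le B/\sqrt{m_1}$;
- the average of the vectors $z$ is within $B/\sqrt{Nm_1}$ of $\Sigma q$ in each entry.

In the first branch, (3.1) shows that the server's entrywise error is $\lesssim n^{-1/2}+\sqrt{d/\Lambda}$ with high probability. In the second, Lemma A.1 applies because $\|\Sigma_iq\|\le1$. It gives error $\lesssim\alpha+1/(\alpha\sqrt\Lambda)\lesssim m^{-1/2}+\Lambda^{-1/4}$. In the branch that is chosen, the error is thus at most $\zeta$.

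Let $A=\Sigma Q^{(t)}$ and let $Y$ be the thresholded matrix. Entrywise, $|Y-A|\le2\zeta$ and $|Y|\le|A|$. Put $\xi=2\zeta\sqrt{sk}$ and $D_t=\mathcal D(Q^{(t)},Q^*)$. Use the first inequality on the support of $Q^*$ and the second off it, where $I-\Pi^*$ acts as the identity. This gives
$$\|(I-\Pi^*)Y\|_F\le\lambda_{k+1}D_t+\xi,\qquad\sigma_{\min}(Y)\ge\sigma_{\min}(Q^{*\top}Y)\ge\lambda_k\sqrt{1-D_t^2}-\xi.$$

The conditions $m\gg s$ and $\Lambda\gg s^2$ ensure $\xi\le\gamma^3/16$. If $D_t\le\gamma/4$, then $\sigma_{\min}(Y)\ge\lambda_{k+1}+\gamma/2$, and so
$$D_{t+1}\le(1-\gamma/2)D_t+2\xi/\gamma\le\gamma/4.$$
By induction, $D_t\le(1-\gamma/2)^t+4\xi/\gamma^2$. □

## C Proof of Theorem 4.3

We pair the providers and give the members of each pair opposite random perturbations. These cancel in the union, and the signal is one piece that does not cancel. To each provider, the signal looks like any other piece. The perturbations are continuous, which lets us control the transcript through its Fisher information.

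### C.1 Three lemmas

Let $H(P,P')=\|\sqrt p-\sqrt{p'}\|_{L^2}$. Then $\mathrm{TV}\le H$, and $H^2$ is at most both the $\chi^2$ and the KL divergence.

Give each provider two candidate laws for its data set, with the data sets independent. Let $P_I$ be the law of $Z$ when exactly the providers in $I$ use their second law.

**Lemma C.1** ([3, 15], used as in [4])**.** For $i\ne i'$, $H^2(P_\emptyset,P_{\{i\}})\le2H^2(P_\emptyset,P_{\{i,i'\}})$. Also $H^2(P_\emptyset,P_{[N]})\le4\sum_iH^2(P_\emptyset,P_{\{i\}})$.

*Proof.* Given the past transcript, the law of the next message depends only on the speaker's data law. Use the average of its two versions as a reference kernel. Then $P_I$ has density $p_I=\prod_{i\notin I}f_i\prod_{i\in I}f_i'$.

The inequality $2\sqrt{f_{i'}f_{i'}'}\le f_{i'}+f_{i'}'$ gives $2\sqrt{p_\emptyset p_{\{i,i'\}}}\le\sqrt{p_\emptyset p_{\{i\}}}+\sqrt{p_{\{i'\}}p_{\{i,i'\}}}$. Integrating proves the first claim.

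For disjoint $I,J$, the product form gives $H(P_I,P_J)=H(P_\emptyset,P_{I\cup J})$. In a Hilbert space, $\sum_{a<b}\|w_a-w_b\|^2\le t\sum_a\|w_a\|^2$ for any $t$ vectors. So, for even $t$, merging $t$ disjoint sets along a random perfect matching multiplies $\sum_IH^2(P_\emptyset,P_I)$ by at most $t/(t-1)$ in expectation. Start from the singletons, padded with empty sets to a power of two, and iterate. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. □

The next lemma is a martingale form of the score argument in [5, 6].

**Lemma C.2.** Let $Z$ be $(\epsilon,\delta)$-private in independent samples $x_1,\dots,x_m$, with $\delta\le(\epsilon/d)^4$. Let $U_r=U_r(x_1,\dots,x_r)\in\mathbb R^p$ with $p\le d^2$. Suppose that, given $x_1,\dots,x_{r-1}$, the vector $U_r$ has mean zero and covariance $\preceq\kappa I$. Suppose also that each coordinate has fourth moment at most $\kappa^2$. Then
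$$J:=\mathbb E\Big\|\mathbb E\Big[\sum_rU_r\,\Big|\,Z\Big]\Big\|^2\le11\kappa m^2\epsilon^2.$$

*Proof.* Let $g(Z)$ be the conditional expectation, so that $J=\sum_r\mathbb E\langle U_r,g(Z)\rangle$. Fix $r$, and let $Z'$ be the output when $x_r$ is replaced by an independent copy. Put $A=\langle U_r,g(Z)\rangle$ and $A'=\langle U_r,g(Z')\rangle$. Then $\mathbb EA'=0$ and $\mathbb EA'^2\le\kappa J$.

We have $\mathbb E\|U_r\|^4\le\kappa^2p^2$ and $\mathbb E\|g\|^4\le m^4\kappa^2p^2$. So both $A$ and $A'$ have second moment at most $b^2$, where $b=\kappa pm$. Integrate the privacy inequality over tail events, using $\int_0^\infty\min\{\delta,b^2/t^2\}\,dt=2b\sqrt\delta$. We obtain
$$\mathbb EA_+\le e^\epsilon\mathbb EA_+'+2b\sqrt\delta,\qquad\mathbb EA_-\ge e^{-\epsilon}\mathbb EA_-'-2b\sqrt\delta.$$
Hence $\mathbb EA\le2\epsilon\sqrt{\kappa J}+4\kappa m\epsilon^2$. Summing over $r$ gives $J\le2m\epsilon\sqrt{\kappa J}+4\kappa m^2\epsilon^2$, which implies the claim. □

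Now let provider $i$ sample $\mathcal N(0,\Sigma(\theta_i))$. The parameter lists some entries above the diagonal, and all other entries on or above it are fixed. It ranges over a compact convex set $\Theta$ on which $I/4\preceq\Sigma(\theta)\preceq I$.

Let $\psi$ be the square root of the density of $Z$, relative to its law under $\mathcal N(0,2I)$ data. This density is a conditional expectation of Gaussian likelihood ratios with bounded derivatives. It is therefore positive and smooth in the parameters.

The score of one sample in a unit direction is a centered Gaussian quadratic form of variance at most $16$, so its fourth moment is bounded too. The score of $Z$ is the conditional expectation of the score of the data. Lemma C.2 thus gives, for every $i$ and at every parameter value,
$$\|\nabla_{\theta_i}\psi\|_{L^2}^2\le Cm^2\epsilon^2.\tag{C.1}$$

An *array* is a list of *cells* in $\mathbb R^r$. Let $\theta(\cdot)$ be a 1-Lipschitz map from arrays to $\Theta$. Draw independent arrays $a^1,\dots,a^{\lfloor N/2\rfloor}$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries. Give providers $2i-1$ and $2i$ the parameters $\theta(a^i)$ and $\theta(-a^i)$. An unpaired provider gets the parameter $0$.

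Let $P$ be the resulting law of $Z$. Define $P_{j,u}$ in the same way, except that cell $j$ of every $a^i$ and every $-a^i$ is overwritten by $u$ before $\theta$ is applied.

**Lemma C.3.** For $u\sim\mathcal N(0,\sigma^2I_r)$, we have $\sum_j\mathbb E_uH^2(P,P_{j,u})\le C\sigma^2\Lambda$.

*Proof.* By convexity of $H^2$, we may condition on the arrays. The second part of Lemma C.1 reduces the problem to overwriting the cell of one provider at a time.

By the first part, at the cost of a factor two we may also overwrite its partner's cell with $-u$. The combined change replaces cell $j$ of $a^i$ by $u$ or $-u$, consistently for both partners. In either case, that cell is resampled from its own distribution.

Let $\Psi(a^i)$ denote $\psi$ as a function of $a^i$. Apply the Gaussian Poincaré inequality at each transcript and integrate. The expected squared Hellinger distance caused by the resampling is then at most $2\sigma^2\mathbb E\|\nabla_{\text{cell }j}\Psi\|_{L^2}^2$. By the chain rule and (C.1), these terms sum over $j$ to at most $C\sigma^2m^2\epsilon^2$. Summing over providers finishes the proof. □

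### C.2 Parts (i) and (ii)

Let $r=\lfloor s/2\rfloor$. Form $\lfloor d/(2r)\rfloor$ disjoint blocks, each with $r$ row coordinates and $r$ column coordinates. An array consists of one $r\times r$ matrix per block, and its cells are the rows of these matrices. There are $L\ge d/4$ cells.

The map $\theta$ clips the singular values of each matrix at $1/4$. It is odd, and it is 1-Lipschitz because it is a projection onto a convex set. The covariance $\Sigma(\theta)$ is $I/2$ plus $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ in each block, where $A$ is the clipped matrix. It has at most $r+1\le s$ nonzero entries per row.

Put $\sigma^2=c_0^2/r$ for a small constant $c_0$. Draw $j$ uniformly and $u\sim\mathcal N(0,\sigma^2I_r)$, and generate the data as in $P_{j,u}$. Regard $e_j$ as a row coordinate and $u$ as a vector on the column coordinates of the same block.

All other blocks cancel exactly, so
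$$\Sigma=\tfrac12I+\beta(e_ju^\top+ue_j^\top)+E,\qquad\beta=2\lfloor N/2\rfloor/N\ge2/3.$$
The clipping error $E$ is supported on the block of $j$. If $A$ is an $r\times r$ matrix of independent $\mathcal N(0,\sigma^2)$ entries, then
$$\mathbb E\|E\|\le\mathbb E(\|A\|-1/4)_+\le\mathbb E\|A\|^2\le Cc_0^2.$$
For small $c_0$, with probability at least $0.99$ we have both $\|u\|\ge10^{-3}c_0$ and $\|E\|\le10^{-6}c_0$. On this event, the model lies in $\mathcal M_{\rm row}$ with gap at least $\gamma_0:=c_0/2000$. By the Davis–Kahan theorem, its leading eigenvector is within $\mathcal D$-distance $0.01$ of
$$v_{j,u}=(e_j+\bar u)/\sqrt2,\qquad\bar u=u/\|u\|.$$

Suppose a protocol attains $\mathcal D\le0.01$ with probability $0.99$ throughout $\mathcal M_{\rm row}$. Then its output $\hat v$ satisfies
$$\Pr\{\mathcal D(\hat v,v_{j,u})\le0.02\}\ge0.98.\tag{C.2}$$

*Part (i).* Under $P$, the output is independent of $(j,u)$. Both $\langle\hat v,e_j\rangle^2$ and $\langle\hat v,\bar u\rangle^2$ then have mean at most $1/L$. By Lemma C.3, in the actual experiment
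$$\mathbb E\langle\hat v,v_{j,u}\rangle^2\le\frac2L+\mathbb E\,\mathrm{TV}(P,P_{j,u})\le\frac12+C\sqrt{\frac{\Lambda}{sd}}.$$
By (C.2), the left side is at least $0.97$. Hence $\Lambda>c\,sd$.

*Part (ii).* Let $w$ be $2\hat v_j$ times the restriction of $\hat v$ to the column coordinates of the block of $j$. It depends only on $(Z,j)$, and $\|w\|\le1$. Also $\langle w,\bar u\rangle\ge1-2\mathcal D^2(\hat v,v_{j,u})$. Since $\mathbb E\|u\|\ge\sqrt{2/\pi}\,c_0$ and $\mathbb E\|u\|^2=c_0^2$, (C.2) gives
$$\mathbb E\langle w,u\rangle\ge0.99\sqrt{2/\pi}\,c_0-2\sqrt{0.02}\,c_0\ge c_0/3.$$

On the other hand, condition on $j$ and the arrays and integrate by parts in $u$. With the Cauchy–Schwarz inequality, this gives
$$\mathbb E\langle w,u\rangle=\sigma^2\,\mathbb E\int2\psi\,\langle w,\nabla_u\psi\rangle\le2\sigma^2\big(\mathbb E\|\nabla_u\psi\|_{L^2}^2\big)^{1/2}.$$

In a one-round protocol, $\psi=\prod_i\psi_i$ given the public coins, and $\psi_i$ depends only on the array of provider $i$. Each $\psi_i$ has unit norm, so it is orthogonal to its derivatives. Thus $\|\nabla_u\psi\|_{L^2}^2=\sum_i\|\nabla_{\text{cell }j}\psi_i\|_{L^2}^2$.

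The overwritten array of any one provider has the same law for every $j$. Averaging over $j$ and applying (C.1) to each message, together with the public coins, gives $\mathbb E\|\nabla_u\psi\|_{L^2}^2\le C\Lambda/L$. Hence $c_0/3\le C(c_0^2/r)\sqrt{\Lambda/L}$, and so $\Lambda>c\,s^2d$. □

### C.3 Part (iii)

We use Assouad's method. Reserve a coordinate $0$, and form $G=s-1$ groups of $L$ other coordinates, where $p=GL\le d-1$. Each group $g$ is independently *active* with probability $1/2$. An active group plants a value $u_g$ at a uniformly chosen coordinate $j_g$. Depending on the model below, $u_g\sim\mathcal N(0,\sigma^2)$ or $u_g=\sigma$.

Let $u$ be the vector of planted values and $P^u$ the law of $Z$ given $u$. We will verify two properties.

(P1) With probability at least $0.9$, the leading eigenvector $v$ vanishes on inactive groups and has $|v_{j_g}|\ge|u_g|/3$ on active ones.

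(P2) $G^{-1}\sum_g\mathbb E[\mathrm{TV}(P^u,P^{u+u_ge_{j_g}})\mid g\text{ inactive}]\le0.02$, where $(j_g,u_g)$ is freshly drawn.

These imply $\mathcal E\ge c\,s\sigma^2$. To see this, declare $g$ active when $\hat v$ has norm above $\sigma/60$ on $g$. By (P2), at least $0.49G$ groups are misclassified on average. At most $0.04G$ groups on average are active with $|u_g|<\sigma/10$. So with probability at least $1/4$, at least $G/4$ of the other groups are misclassified.

Under (P1), each such group contributes $(\sigma/60)^2$ to $\min_\pm\|\hat v\pm v\|^2\le2\mathcal D^2$. Hence $\mathcal D^2\ge c\,s\sigma^2$ with probability at least $0.15$.

By part (i), we may assume $\Lambda\ge c\,sd$ when treating the terms that contain $\Lambda$.

*The term $\min\{sd/\Lambda,\,s/\sqrt\Lambda\}$.* Choose $L\ge1$ so that $p$ is within a constant factor of $\min\{d,\sqrt\Lambda\}$. Set $\sigma^2=c_1\min\{p/\Lambda,1/p\}$ for a small constant $c_1$, and take $u_g$ Gaussian.

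Use paired arrays with $p$ scalar cells, and overwrite the planted cells by their values. Let $\theta$ project onto the ball of radius $1/4$, and set
$$\Sigma(\theta)=\tfrac12I+\tfrac14e_0e_0^\top+e_0\theta^\top+\theta e_0^\top.$$
The two arrays of a pair have equal norms, so they are scaled equally. The pooled parameter is therefore exactly $\beta u$ for some $\beta\in(0,1]$. Since $p\sigma^2\le c_1$, Markov's inequality shows that with probability at least $0.9$ at least half of the pairs are unscaled. In that case $\beta\ge1/3$.

We have $\lambda_1\in[3/4,1]$ and $\lambda_2\le1/2$. For $l\ne0$, $v_l=v_0\beta u_l/(\lambda_1-1/2)$, and so $v_0^2\ge1/2$. Thus the model is in $\mathcal M$ and (P1) holds.

For fixed $u$, overwriting the planted cells and then projecting is a 1-Lipschitz map, so Lemma C.3 applies to it. It bounds the average in (P2) by $\sqrt{C\sigma^2\Lambda/p}\le0.02$. This proves $\mathcal E(\mathcal M)\ge c\min\{sd/\Lambda,s/\sqrt\Lambda\}$.

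*The term $s/n$.* Take $L=\lfloor(d-1)/G\rfloor$ and $u_g=\sigma$, with $G\sigma^2\le1/4$. Let all providers sample
$$x_0\sim\mathcal N(0,1/2),\qquad x_l=u_lx_0+\mathcal N(0,1/8)\quad(l\ne0),$$
with independent noise variables. The covariance has $s$-sparse rows, $\lambda_1\in[1/2,3/4]$ and $\lambda_2\le1/8$. Its leading eigenvector satisfies $v_l=v_0u_l\lambda_1/(\lambda_1-1/8)$, so $v_0^2\ge1/2$. Hence the model is in $\mathcal M_{\rm row}$ and (P1) holds.

Planting one more coordinate changes the law of all the data by KL divergence $2n\sigma^2$. So $\sigma^2=c_1\min\{1/n,1/s\}$ gives (P2), and $\mathcal E(\mathcal M_{\rm row})\ge c\min\{1,s/n\}$.

*The term $\min\{sd/\Lambda,\,s/m\}$.* Keep the last model, with $b=\lceil\log_2(1000N)\rceil$ and $\sigma^2=c_1\min\{d/\Lambda,1/(mb^2)\}$. Fix $u$. Planting at a coordinate $j$ outside its support has one-sample likelihood ratio
$$h_j(x)=\exp(8\sigma x_0x_j-4\sigma^2x_0^2),\qquad\mathbb Eh_j^t=(1-4t(t-1)\sigma^2)^{-1/2}.$$
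Given $x_0$, the variables $h_j-1$ are independent and centered. Their second and fourth moments are $O(\sigma^2)$ and $O(\sigma^4)$.

For one provider, let $R_j$ be the running product of $h_j$ over its samples, frozen once it exceeds $2$. Its final value is the density of a modified law for that provider's data. The increments of the vector $(R_j)_j$ satisfy Lemma C.2 with $\kappa=C\sigma^2$.

The quantity $\mathbb E(\mathbb E[R_j-1\mid Z])^2$ is the $\chi^2$ divergence of the transcript when this provider alone switches to the modified law. Let $\widetilde P_j$ be the law of $Z$ when all providers switch. Lemmas C.1 and C.2 give
$$\sum_jH^2(P^u,\widetilde P_j)\le C\sigma^2\Lambda.$$

The modified and planted laws can be coupled to agree until the product exceeds $2$. Under the planted law, the $b$-th power of the product is a submartingale. Doob's inequality and a union bound over providers give
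$$\mathrm{TV}(\widetilde P_j,P^{u+\sigma e_j})\le N2^{-b}\big(1-4b(b+1)\sigma^2\big)^{-m/2}\le0.002.$$
The average in (P2) is therefore at most $0.002+\sqrt{C\sigma^2\Lambda/d}\le0.02$. This proves $\mathcal E(\mathcal M)\ge c\min\{sd/\Lambda,\ s/(m\log^2(2N))\}$.

Since $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$, the three bounds together give part (iii). □
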